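\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{K^{\#}}
\newcommand{\Kg}{K^{\#}_{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sem}[1]{[[#1]]}
\newcommand{\EXPSPACE}{\ensuremath{\mathsf{EXPSPACE}}}
\newcommand{\NNEXP}{\ensuremath{\mathsf{2NEXPTIME}}}
\newcommand{\myproblem}[3]{\begin{center}\begin{minipage}{11cm}
\textbf{#1}\begin{itemize}\item input: #2 \item output: #3\end{itemize}
\end{minipage}\end{center}}

\title{Verifying and Explaining some Graph Neural Networks on Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verifying and explaining some GNNs on partial orders}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study graph neural networks (GNNs) on finite partial
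orders, where each vertex aggregates over all vertices below it. Our GNNs use
sums, integer weights and truncated ReLU, and correspond to the counting modal
logic $\K$. Their verification is undecidable on linear orders. We show that
on the class of all finite partial orders, satisfiability is
\EXPSPACE-complete without global readout and \NNEXP-complete with it. We
then solve the synthesis of explanations on this class, for GNNs without
readout. Such a GNN is first-order definable if and only if it is definable in
graded modal logic. Deciding this is \EXPSPACE-complete, and an equivalent
graded formula, when there is one, can be computed in doubly exponential time.
\end{abstract}

\section{Introduction}

Graph neural networks are often applied to hierarchical data: dependencies
between tasks, taxonomies, causal histories. On such data it is natural to let
a vertex aggregate over everything it can reach, as reachability-based
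attention does~\cite{luo}. The input graph is then a partial order.

Nunn and Schwarzentruber~\cite{ns} introduced the modal logic $\K$ to reason
about GNNs with sum aggregation and truncated ReLU. They set two further
goals. One is to handle restricted classes of graphs, such as transitive ones.
The other is to synthesize an exact explanation of a GNN in a simple logic. We
reach both goals for finite partial orders. Let $\sem{\A}$ be the class of
pointed finite partial orders accepted by a GNN $\A$, and let $\sem\phi$ be the
class of those satisfying a formula $\phi$. We consider the following problems.

\myproblem{Verification of an explanation}{a GNN $\A$, a formula $\phi$}{whether
$\sem\A=\sem\phi$ (P1), $\sem\A\subseteq\sem\phi$ (P2),
$\sem\phi\subseteq\sem\A$ (P3), or $\sem\A\cap\sem\phi\neq\emptyset$ (P4)}

\myproblem{Synthesis of an explanation}{a GNN $\A$}{a formula $\phi$ of graded
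modal logic with $\sem\A=\sem\phi$, or the answer that there is none}

For instance, suppose that $\A$ flags the risky tasks of a project. An
instance of P2 asks whether every flagged task depends, possibly indirectly,
on a late task. Synthesis asks for an exact rule such as `the task depends on
at least three late tasks'.

The usual methods do not apply here. Algorithms for $\K$ unravel a model into
a tree, but on transitive closures of trees the logic is undecidable
(Example~\ref{ex:trees}). On arbitrary graphs, a first-order property computed
by a GNN with any combination functions is definable in graded modal
logic~\cite{barcelo}. On partial orders, that statement is false
(Example~\ref{ex:barcelo}). The proofs below therefore rely on vertices being
shared between branches, and on the linearity of the constraints.

For GNNs with sum aggregation, integer weights and truncated ReLU, on finite
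partial orders, our contributions are:
\begin{itemize}
\item with global readout, P4 is \NNEXP-complete and P1--P3 are complete for
the complementary class (Theorem~\ref{th:readout});
\item without readout, P1--P4 are \EXPSPACE-complete (Theorem~\ref{th:local});
\item without readout, a GNN has a first-order explanation iff it has one in
graded modal logic, and deciding this is \EXPSPACE-complete
(Theorem~\ref{th:synthesis});
\item when such an explanation exists, we compute one in doubly exponential
time, of modal depth at most the number of layers (Theorem~\ref{th:synthesis}).
\end{itemize}

\emph{Outline.} Section~\ref{sec:background} recalls GNNs and $\K$.
Section~\ref{sec:decidability} proves decidability, and
Section~\ref{sec:local} gives the algorithm for the case without readout.
Section~\ref{sec:synthesis} is devoted to synthesis. The two main lower bounds
are proved in the appendix.

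\section{Background on GNNs and logic $\K$}
\label{sec:background}

\begin{definition}[poset]
A poset is a finite graph $G=(V,E,\ell)$ where $E$ is transitive and
irreflexive, and $\ell$ gives each vertex a valuation of the atomic
propositions. We write $v<u$ when $uv\in E$, and say that $v$ is a successor
of $u$, or is below $u$. The height of $u$ is the number of edges of a longest
path from $u$.
\end{definition}

Two vertices are \emph{copies} if they have the same valuation and the same
successors. They are \emph{twins} if they also have the same predecessors.

\begin{definition}[GNN]
A GNN is a sequence of layers followed by a classifier. The state $x_0(u)$ is
the $0/1$ vector given by $\ell(u)$. Layer $t$ computes
\[x_t(u)=\sigma\Big(x_{t-1}(u)\,C+\sum_{v<u}x_{t-1}(v)\,C'
+\sum_{v\in V}x_{t-1}(v)\,C''+b\Big),\]
where $C,C',C'',b$ have integer entries and depend on $t$, and
$\sigma(z)=\max(0,\min(1,z))$ is applied componentwise. The classifier is an
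integer linear inequality on the last state. The GNN is without readout if
$C''=0$ in every layer.
\end{definition}

\subsection{Syntax and semantics}

The formulas of $\Kg$ are given by
\[\phi::=p\mid\neg\phi\mid\phi\lor\phi\mid
c+\textstyle\sum_i\big(a_i\,1_{\phi_i}+b_i\,\#\phi_i+c_i\,\#_g\phi_i\big)\geq0,\]
with integer coefficients. At a vertex $u$, the term $1_\phi$ is $1$ or $0$
according to whether $\phi$ holds at $u$. The term $\#\phi$ counts the
successors of $u$ that satisfy $\phi$, and $\#_g\phi$ counts all vertices that
satisfy $\phi$. Formulas are represented as DAGs, and all integers, in
formulas and in GNNs, are written in binary.

Logic $\K$ is the fragment without $\#_g$. The modal depth $md(\phi)$ is the
nesting depth of $\#$. Graded modal logic (GML) allows only the inequalities
$\#\phi\geq k$, where $k$ is called a grade. We write $\Diamond\phi$ for
$\#\phi\geq1$, $\Box\phi$ for $\neg\Diamond\neg\phi$, and $\boxdot\phi$ for
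$\phi\land\Box\phi$. First-order (FO) formulas use $E$, equality and the
propositions.

From now on, satisfiability, equivalence and definability refer to posets.
Reflexive partial orders give the same results, since adding loops turns
$\#\phi$ into $\#\phi+1_\phi$.

\begin{proposition}[\cite{ns,nsst}]\label{prop:translation}
GNNs without readout and $\K$-formulas can be translated into each other in
polynomial time. A GNN with $L$ layers yields a formula of modal depth at
most $L$.
\end{proposition}

Indeed, all states are $0/1$ vectors, so each neuron is one inequality over
the previous layer. Conversely, each subformula is computed by one neuron. The
same translations relate GNNs with readout and $\Kg$. Hence P1--P4 reduce to
satisfiability or its complement, and they inherit its lower bounds by taking
$\phi\in\{\top,\bot\}$.

\begin{example}\label{ex:trees}
On linear orders, $\K$ is the counting temporal logic of~\cite{yangchiang},
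whose satisfiability problem is undecidable~\cite[Theorem 3.1]{yang}. The same
follows for transitive closures of trees, where $\#(\Box\bot)\leq1$ forces a
chain. In a general poset this formula does not force a chain, because several
branches may share one leaf.
\end{example}

\subsection{Types}

Fix a formula $\phi$ with subformulas $\psi_1,\dots,\psi_n$, listed by
nondecreasing modal depth and each after its own subformulas. A \emph{type} is
a vector of $T=\{0,1\}^n$. It \emph{contains} $\psi_i$ if its $i$-th entry
is $1$. Given a labeling $\tau:V\to T$, put
\[x(u)=\sum_{v<u}\tau(v),\qquad g=\sum_{v\in V}\tau(v).\]
These vectors list the intended values of the terms $\#\psi_i$ and
$\#_g\psi_i$.

Each type $t$ determines an integer system $A_t\,x+A'_t\,g\geq b_t$ with at
most $n$ rows and entries of absolute value $2^{O(|\phi|)}$. For each
inequality among the $\psi_i$, the system asserts that inequality or its
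negation, according to $t$. If $t$ violates a Boolean connective, the system
is $0\geq1$. For a $\K$-formula we have $A'_t=0$.

The labeling is \emph{correct} if every vertex $u$ satisfies the system of
$\tau(u)$. Read the valuation of $u$ from $\tau(u)$. By induction on
subformulas, $\tau$ is correct iff each $\tau(u)$ lists the truth values at
$u$. So $\phi$ is satisfiable iff a type containing $\phi$ occurs in a
correctly labeled poset.

\section{Decidability}
\label{sec:decidability}

In this section readout is allowed. We show that a model can be described by
a poset of bounded size together with multiplicities. We use the following
theorem of Eisenbrand and Shmonin~\cite{es}: a nonnegative integer combination
of vectors of $\{0,1\}^D$ is also a nonnegative integer combination of at most
$2D\log_2(4D)$ of these vectors.

Suppose that vertices carry labels that determine their valuations. The
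\emph{profile} of a vertex consists of its label and, for each label, the
number of its successors with that label.

\begin{lemma}\label{lem:skeleton}
There is a computable function $B(N)=2^{O(N\log N)}$ with the following
property. For every poset $G$ labeled from a set of size $N\geq2$, there is a
labeled poset $G'$ such that:
\begin{enumerate}
\item each label occurs equally often in $G$ and in $G'$;
\item every profile occurring in $G'$ occurs in $G$;
\item comparable vertices of $G'$ have different labels;
\item $G'$ is partitioned into at most $B(N)$ classes, each made of twins with
the same label.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep the vertices and labels of $G$. Among the strict orders that satisfy
point 2, take one with the fewest edges. Suppose that $v<u$ have the same
label. Replace the set of successors of $u$ by that of $v$. This removes the
edge $uv$ and adds no edge. The relation remains transitive, since the
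vertices above $u$ lose nothing and the new set is closed downwards. The
vertex $u$ takes the profile of $v$, and no other profile changes. This
contradicts minimality. So point 3 holds, and all heights are less than $N$.

We now give each vertex $v$ a multiplicity $\mu(v)\in\mathbb N$, by decreasing
height. Suppose that the heights above $h$ have been treated, and let $S$ be
the set of treated vertices with $\mu>0$. To each vertex $v$ of height $h$,
associate a vector $c_v$ made of $|S|+1$ blocks of length $N$. The first block
is the unit vector of the label of $v$. The block of $u\in S$ is the same unit
vector if $v<u$, and is zero otherwise. Put $D=N(|S|+1)$. By the theorem
above, we can choose the multiplicities at height $h$ so that
$\sum_v\mu(v)c_v=\sum_vc_v$, with at most $2D\log_2(4D)$ of them nonzero.

Let $G'$ be obtained by replacing each $v$ by $\mu(v)$ twins. The vertices of
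height $h$ contribute as before to the total number of each label, and to the
profile of each retained vertex of greater height. This gives points 1 and 2,
and point 3 is preserved.

Each of the $N$ rounds multiplies $|S|+1$ by at most $3N\log_2(4N(|S|+1))$. As
long as $\log_2(|S|+1)\leq N^2$, a round thus adds $O(\log N)$ to this
logarithm. Point~4 follows. \qed
\end{proof}

\begin{theorem}\label{th:readout}
The satisfiability problem of $\Kg$ on posets is \NNEXP-complete.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:skeleton} to a model, with types as labels. By points 1
and 2, the new labeling is correct and the same types occur. The algorithm
therefore guesses a strict order on at most $B(2^n)$ vertices, labeled by
types, one of which contains $\phi$. It then looks for integers $\mu(v)\geq1$
such that, for every $u$ with $t=\tau(u)$,
\[A_t\sum_{v<u}\mu(v)\tau(v)+A'_t\sum_v\mu(v)\tau(v)\geq b_t.\]
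Any solution yields a model, by replacing each $v$ with $\mu(v)$ twins. This
integer program has doubly exponential size, and integer programming is in
$\mathsf{NP}$~\cite{papa}. Hardness is proved in Appendix~\ref{app:readout}.
\qed
\end{proof}

\section{The \EXPSPACE{} subcase: no readout}
\label{sec:local}

In this section $\phi$ is a $\K$-formula. We will see that each vertex needs
an exact count for only exponentially many of its successors. The other
successors can be multiplied at will.

\subsection{Design of the algorithm}

\begin{definition}[sketch]
A sketch is a finite strict order $X$ in which each vertex $u$ has a type
$\tau(u)$ and a set $F(u)\subseteq T$ of flexible types. Writing
$R(u)=\{v<u\mid\tau(v)\notin F(u)\}$ for the set of rigid successors, we
require:
\begin{enumerate}
\item if $v<u$ then $F(v)\subseteq F(u)$;
\item for each $u$, with $t=\tau(u)$, there are integers $z_s\geq0$ and
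$r_s\geq1$, for $s\in F(u)$, such that
\[A_t\Big(\sum_{v\in R(u)}\tau(v)+\sum_{s\in F(u)}z_s\,s\Big)\geq b_t
\quad\text{and}\quad A_t\sum_{s\in F(u)}r_s\,s\geq0.\]
\end{enumerate}
A vertex $u$ is complete if every type of $F(u)$ occurs below $u$. A sketch is
complete if all its vertices are.
\end{definition}

\begin{lemma}\label{lem:pump}
Let $X$ be a complete sketch and $k\in\mathbb N$. We can turn $X$ into a
correctly labeled poset in which each $u\in X$ has at least $k$ successors of
each type of $F(u)$. This is done by adding vertices below vertices of $X$.
Each added vertex has the same type and successors as some vertex of $X$.
\end{lemma}

\begin{proof}
Treat the vertices $u\in X$ by increasing height. Choose $j$ so large that,
for each $s\in F(u)$, the number $z_s+jr_s$ is at least $k$ and at least the
current number of successors of $u$ of type $s$. For each $s\in F(u)$, pick
$v\in X$ of type $s$ below $u$. Add copies of $v$ below $u$ and below all
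vertices above $u$, until $u$ has exactly $z_s+jr_s$ successors of type $s$.

The relation remains a strict order. By point 1, the added vertices have a
flexible type for every vertex of $X$ above them, so no set $R(w)$ changes. By
point 2, $u$ now satisfies its system.

This step changes the successors only of $u$ and of the vertices above $u$.
None of these was treated earlier. None is an added vertex either, since every
added vertex is a copy of a vertex of $X$ of smaller height than $u$. Hence
treated vertices and their copies keep satisfying their systems. \qed
\end{proof}

Conversely, every model is a sketch with small rigid sets. Let $cl(u)$ be the
least set that contains $u$ and includes $R(v)$ whenever it contains $v$.

\begin{lemma}\label{lem:sketch}
We can compute in polynomial time a number $M=2^{\mathrm{poly}(|\phi|)}$ with
the following property. Every correctly labeled poset can be made a complete
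sketch, by a choice of $F$, so that $|R(u)|\leq M$ and
$|cl(u)|\leq(M+1)^{n+1}$ for all $u$.
\end{lemma}

\begin{proof}
We start with an estimate. Let $t\in T$, let $S\subseteq T$, and let $c$ be a
sum of at most $m$ types. Consider the polyhedron
\[Q=\Big\{z\in\mathbb R_{\geq0}^S\;\Big|\;
A_t\Big(c+\sum_{s\in S}z_s\,s\Big)\geq b_t\Big\}\]
and the cone $Z=\{r\in\mathbb R_{\geq0}^S\mid A_t\sum_sr_s\,s\geq0\}$. Let $F$
be the union of the supports of the elements of $Z$. As $Z$ is a rational
cone, it contains an integer vector $r$ with support exactly $F$. We claim
that, for some $\beta=2^{\mathrm{poly}(|\phi|)}$ depending only on $|\phi|$,
\begin{equation}\label{eq:estimate}
\sum_{s\in S\setminus F}z_s\leq\beta(m+1)\ \text{ for all }z\in Q,
\qquad\text{and}\qquad S\cap\operatorname{span}F=F.
\end{equation}

Every point of $Q$ is the sum of a convex combination of vertices of $Q$ and
an element of $Z$~\cite{schrijver}. A vertex of $Q$ has at most $n$ nonzero
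coordinates. They solve a nonsingular integer system of order at most $n$,
with entries bounded by $2^{O(|\phi|)}$ and right-hand side bounded by
$2^{O(|\phi|)}(m+1)$. Cramer's rule is linear in the right-hand side, which
gives the first claim.

For the second claim, let $s\in S$ with $s=\sum_{f\in F}\alpha_ff$. Add a
small $\varepsilon>0$ to $r_s$, and subtract $\varepsilon\alpha_f$ from each
$r_f$. The vector stays nonnegative and $\sum_{s'}r_{s'}s'$ does not change.
So it stays in $Z$, and $s\in F$.

Now define $F(u)$ and $V(u)=\operatorname{span}F(u)$ by decreasing height. Let
$W(u)$ be the intersection of the spaces $V(w)$ for $w>u$, or $\mathbb R^n$ if
there is no such $w$. Let $S(u)$ be the set of types that occur below $u$ and
lie in $W(u)$. Let $F(u)$ be the set $F$ above for $t=\tau(u)$ and $S=S(u)$.
By~\eqref{eq:estimate} and $V(u)\subseteq W(u)$, a type occurring below $u$
belongs to $F(u)$ iff it lies in $V(u)$.

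If $v<u$, the types of $F(v)$ occur below $u$ and lie in $W(v)\subseteq V(u)$.
So point~1 of the definition holds. Point 2 holds with the actual numbers of
successors for $z$, and with the vector $r$ above. Every vertex is complete.

Put $\kappa=\max(n,2\beta+1)$. We show by decreasing height that
\[|R(u)|\leq\kappa^{\operatorname{codim}V(u)}.\]
Let $e=\operatorname{codim}W(u)$, and let $m$ be the number of successors of
$u$ whose type is outside $W(u)$. We first check that $m\leq\kappa^e$.
\begin{itemize}
\item If nothing is above $u$, then $m=0$.
\item If $W(u)=V(w)$ for some $w>u$, then $m\leq|R(w)|\leq\kappa^e$.
\item Otherwise $W(u)$ is the intersection of at most $n$ spaces $V(w)$ with
$w>u$, each of codimension less than $e$. So $m\leq n\kappa^{e-1}\leq\kappa^e$.
\end{itemize}
If $V(u)=W(u)$, then $|R(u)|=m$ and we are done. Otherwise $V(u)$ has
codimension at least $e+1$. Apply~\eqref{eq:estimate}, where $c$ is the sum of
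the types of these $m$ successors. We get
$|R(u)|\leq m+\beta(m+1)\leq\kappa^{e+1}$. So we take $M=\kappa^n$.

Finally, every element of $cl(u)$ is reached by a shortest sequence
$u=u_0,\dots,u_k$ with $u_{i+1}\in R(u_i)$. If $V(u_{i+1})=V(u_i)$ and
$i+2\leq k$, then $u_{i+2}\in R(u_i)$ and the sequence can be shortened. So
the dimensions of $V(u_0),\dots,V(u_{k-1})$ strictly decrease. Hence
$k\leq n+1$, which gives the bound on $cl(u)$. \qed
\end{proof}

A sketch $Y$ \emph{extends} a sketch $X$ if $X$ is an induced substructure of
$Y$ and each $u\in X$ has the same set $R(u)$ in both. Put $L=(M+1)^{n+1}$.
The algorithm of Figure~\ref{fig:algorithm} looks for the flexible successors
one type at a time, and forgets them once they are checked.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{sat}{$\phi$}
  \For{each sketch $X$ with at most $L$ vertices in which some type
  contains $\phi$}
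    \If{\Call{fill}{$X,u,2^n$} for all $u\in X$} \Return true \EndIf
  \EndFor
  \State \Return false
\EndFunction
\Function{fill}{$X,u,h$}
  \If{$h=0$} \Return whether $F(u)=\emptyset$ \EndIf
  \For{$s\in F(u)$}
    \State search for an extension $Y$ of $X$ with at most $L$ new vertices,
    \State \quad in which $u$ has a successor of type $s$,
    \State \quad and such that \Call{fill}{$Y,w,h-1$} for all
    $w\in Y\setminus X$
    \If{there is none} \Return false \EndIf
  \EndFor
  \State \Return true
\EndFunction
\end{algorithmic}
\caption{Satisfiability of a $\K$-formula on posets.}\label{fig:algorithm}
\end{figure}

\subsection{Soundness and completeness}

\begin{proposition}
The formula $\phi$ is satisfiable iff $\textsc{sat}(\phi)$ returns true.
\end{proposition}

\begin{proof}
\fbox{$\Rightarrow$} By Lemma~\ref{lem:skeleton}, $\phi$ has a model $G$ whose
heights are less than $2^n$. Make it a sketch by Lemma~\ref{lem:sketch}. Every
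subset $X$ of $G$ that is closed under $R$ is a sketch.

We show by induction on $h$ that $\textsc{fill}(X,u,h)$ holds for every such
$X$ and every $u\in X$ of height at most $h$ in $G$. If $h=0$, then
$F(u)=\emptyset$ because $u$ is complete in $G$. Otherwise, given $s\in F(u)$,
pick $v<u$ of type $s$ in $G$, and take $Y=X\cup cl(v)$. The new vertices have
height less than $h$, so the induction hypothesis applies to them. We conclude
by taking $X=cl(u)$ for a vertex $u$ that satisfies $\phi$.

\fbox{$\Leftarrow$} We first observe that extensions can be merged. Let $Y$
and $Y'$ extend $X$, with $Y\cap Y'=X$. Take the transitive closure of the
union of their orders. A path passes from one side to the other only through
$X$, where the two orders agree. So we get a strict order that induces the
given orders on $Y$ and $Y'$.

Up to symmetry, a new pair has the form $b<a$, where $a\in Y\setminus X$,
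$b\in Y'\setminus X$, and $b<c<a$ for some $c\in X$. Then
$F(b)\subseteq F(c)\subseteq F(a)$. Moreover $b\notin R(c)$, as $Y'$ extends
$X$, so $\tau(b)\in F(c)\subseteq F(a)$. Thus no set $R(a)$ changes, and the
result is a sketch that extends both $Y$ and $Y'$.

We now show by induction on $h$ that if $\textsc{fill}(X,u,h)$ holds, then $X$
has an extension in which $u$ and all new vertices are complete. The case
$h=0$ is immediate. For $h>0$ and $s\in F(u)$, let $Y_s$ be the extension
found by the algorithm. For each $w\in Y_s\setminus X$, the induction
hypothesis gives an extension of $Y_s$. Merge these over $Y_s$, and then merge
the results for all $s$ over $X$. Complete vertices remain complete under
extension, so this proves the claim.

If $\textsc{sat}(\phi)$ returns true, a last merge over all $u\in X$ gives a
complete sketch. Lemma~\ref{lem:pump} turns it into a model of $\phi$. \qed
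\end{proof}

\subsection{Complexity}

The recursion has depth at most $2^n+1$, and each sketch has at most
$(2^n+1)L$ vertices. Being a sketch is checked by solving integer programs of
exponential size. All searches can therefore be done exhaustively in
exponential space. Together with the lower bound of Appendix~\ref{app:local},
we get:

\begin{theorem}\label{th:local}
The satisfiability problem of $\K$ on posets is \EXPSPACE-complete.
\end{theorem}

The two lemmas also show that a large enough count can be made arbitrarily
large. We will need this for synthesis.

\begin{corollary}\label{cor:gap}
Let $\psi$ be a $\K$-formula with subformulas $\alpha$ and $\gamma$, and let
$M$ be the number given by Lemma~\ref{lem:sketch} for $\psi$. If
$\psi\land\boxdot(\alpha\to\#\gamma\geq k)$ is satisfiable for $k=M+1$, then
it is satisfiable for every $k$.
\end{corollary}

\begin{proof}
Restrict a model to the distinguished vertex and its successors. Label it by
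its types for $\psi$, and make it a sketch by Lemma~\ref{lem:sketch}. Each
$\alpha$-vertex $u$ has a $\gamma$-successor outside $R(u)$, so some type of
$F(u)$ contains $\gamma$. Now apply Lemma~\ref{lem:pump}. \qed
\end{proof}

\section{Correspondence with graded modal logic}
\label{sec:synthesis}

We now determine which $\K$-formulas have a first-order explanation. The
answer depends on the class of graphs.

\begin{example}
The formula $\#p\leq3\land\Diamond(\#p\geq\#q)$ is not FO-definable on
arbitrary graphs. In a poset, a successor has no more $p$-successors than the
current vertex. So on posets the formula is equivalent to the graded formula
$\#p\leq3\land\Diamond\bigvee_{j=0}^3(\#p\geq j\land\#q\leq j)$.
\end{example}

\begin{definition}[stability]
An insertion turns a poset $G$ into a poset $G'$ by adding one vertex $c'$,
which has the valuation and the successors that some vertex $c$ has in $G$.
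Let $k\geq1$. The insertion is
\begin{itemize}
\item $k$-safe if each predecessor of $c'$ is above at least $k$ copies of $c$
in $G$;
\item strongly $k$-safe if $c$ belongs to a set of $k$ twins of $G$ that lies
below each predecessor of $c'$.
\end{itemize}
A property of pointed posets is $k$-stable if no $k$-safe insertion changes
its truth value at a vertex of $G$. It is weakly $k$-stable if no strongly
$k$-safe insertion does.
\end{definition}

Clearly, a $k$-stable property is weakly $k$-stable. Note that copies of one
vertex are pairwise incomparable. So in a $k$-safe insertion, $c'$ is not
below any copy of $c$.

\begin{theorem}\label{th:synthesis}
For every $\K$-formula $\phi$, the following are equivalent on posets:
\begin{enumerate}
\item $\phi$ is equivalent to an FO formula;
\item $\phi$ is equivalent to a GML formula;
\item $\phi$ is $k$-stable for some $k$.
\end{enumerate}
Deciding whether they hold is \EXPSPACE-complete. When they hold, we can
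compute in doubly exponential time an equivalent GML formula of modal depth at
most $md(\phi)$. The same is true for GNNs without readout, with the number of
layers in place of $md(\phi)$.
\end{theorem}

The theorem is proved in the next three subsections.

\subsection{From logic to stability}

\begin{lemma}\label{lem:gmlstable}
A GML formula whose grades are at most $k$ is $k$-stable.
\end{lemma}

\begin{proof}
We show by induction that each subformula keeps its truth value at all
vertices of $G$. In $G'$, the vertex $c'$ and the copies of $c$ satisfy the
same formulas. The only case to check is $\#\chi\geq j$, at a predecessor $u$
of $c'$, when $c'$ satisfies $\chi$. Then $u$ already has $k\geq j$ successors
in $G$ that satisfy $\chi$. \qed
\end{proof}

\begin{example}\label{ex:barcelo}
Consider the FO property `$u$ has exactly one $a$-successor $v$, and every
$b$-vertex below $u$ is below $v$'. On posets, the second part says that $u$
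and $v$ have equally many $b$-successors. So two layers compute the property
if arbitrary combination functions are allowed. Now let $u>v$, with $k$ leaves
labeled $b$ below $v$, and insert one more such leaf below $u$ only. This
insertion is $k$-safe and falsifies the property. So the property is not
definable in GML.
\end{example}

The next lemma must therefore use the particular form of $\K$.

\begin{lemma}\label{lem:fostable}
If a $\K$-formula $\phi$ is equivalent to an FO formula of quantifier rank
$q$, then $\phi$ is weakly $(q+1)$-stable.
\end{lemma}

\begin{proof}
Consider a strongly $(q+1)$-safe insertion, and let $C$ be its set of $q+1$
twins. They are still twins in $G'$. Let $G_\Omega$ and $G'_\Omega$ be
obtained from $G$ and $G'$ by adding $\Omega$ further twins to $C$.

Let $u$ be a vertex of $G$. Duplicator wins the $q$-round
Ehrenfeucht--Fra\"iss\'e game on $(G,u)$ and $(G_\Omega,u)$: she plays the
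identity outside the enlarged set $C$, and preserves equalities inside it. The
same holds for $(G',u)$ and $(G'_\Omega,u)$. It thus suffices to show that,
for large $\Omega$, every subformula of $\phi$ has the same truth value in
$G_\Omega$ and $G'_\Omega$ at every vertex $w$ of $G_\Omega$.

We use induction on subformulas. Only an inequality $\xi\geq0$ at a vertex
$w>c'$ needs an argument. Let $a$ be the integer that one successor from $C$
contributes to $\xi$. Since $c'$ is a copy of the members of $C$, the value of
$\xi$ at $w$ in $G'_\Omega$ is its value in $G_\Omega$ plus $a$. If $a=0$,
nothing changes. Otherwise, as $w$ is above $C$, both values differ from
$a\Omega$ by a quantity bounded independently of $\Omega$. For large $\Omega$,
both have the sign of $a$. \qed
\end{proof}

\subsection{From stability to logic}

We define a candidate explanation $\phi^K$. It evaluates $\phi$ as if all
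large counts were infinite, and of different orders of magnitude.

Let $d=md(\phi)$. For $i\leq d$, let $T_i$ be the set of truth assignments to
the subformulas of modal depth at most $i$, so that $T_d=T$. For $j\leq i$, we
write $s|_j$ for the restriction of $s\in T_i$ to $T_j$. We order each $T_i$
lexicographically. If $s<s'$ in $T_i$, then every extension of $s$ in $T$
precedes every extension of $s'$.

Fix $K\geq1$ and put $K_i=K\,|T|^{d-i}$. In any poset, we define
$\lambda_i(u)\in T_i$ by induction on $i$. The assignment $\lambda_0(u)$ gives
the actual truth values at $u$. Suppose that $\lambda_0,\dots,\lambda_i$ are
defined. For $s\in T_j$ with $j\leq i$, let $x_s(u)$ be the number of $v<u$
with $\lambda_j(v)=s$. Say that $s\in T_i$ is \emph{large at $u$} if
$x_{s|_j}(u)\geq K_j$ for all $j\leq i$.

We extend $\lambda_i(u)$ to $\lambda_{i+1}(u)$ by treating the subformulas of
depth $i+1$ in order. Boolean connectives are evaluated as usual. In an
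inequality, we replace the terms $1_\psi$ by the values already assigned, and
write the result as
\[a+\sum_{s\in T_i}a_s\,x_s(u)\geq0.\]
If some $s$ with $a_s\neq0$ is large at $u$, we take the greatest such $s$,
and declare the inequality true iff $a_s>0$. Otherwise we evaluate it as it
stands.

Let $\lambda=\lambda_d$. We have the following facts.
\begin{description}
\item[(L1)] If $s$ is large at $v$ and $v<u$, then $s$ is large at $u$.
\item[(L2)] An assignment $s\in T_i$ is large at $u$ iff some extension of $s$
in $T$ is large at $u$.
\item[(L3)] If $s$ is not large at $u$, then $x_s(u)<K_0$.
\end{description}
Fact (L1) follows from transitivity. In (L2), one direction is immediate, and
the other follows from $K_i=|T|K_{i+1}$ by the pigeonhole principle. Fact (L3)
follows from $x_s(u)\leq x_{s|_j}(u)$.

By (L3), $\lambda_{i+1}(u)$ is determined by $\lambda_i(u)$ and the numbers
$\min(x_s(u),K_0)$ for $s\in T_i$. A case distinction on these data expresses
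`$\lambda_i(u)=s$' by a GML formula of modal depth at most $i$, by induction
on $i$. Let $\phi^K$ be the resulting GML formula for `$\lambda(u)$ contains
$\phi$'. It is computed in time $(K_0+1)^{2^{\mathrm{poly}(|\phi|)}}$.

\begin{lemma}\label{lem:candidate}
If $\phi$ is weakly $k$-stable, then it is equivalent to $\phi^K$ for
$K=k\,B(|T|^2)$.
\end{lemma}

\begin{proof}
Suppose that $\phi$ and $\phi^K$ disagree at a vertex of some poset. Label
each vertex $u$ by the pair formed by its actual type and $\lambda(u)$. This
pair is a function of the valuation of $u$ and of the numbers of successors
with each label.

Apply Lemma~\ref{lem:skeleton}. By point 2 and induction on height, the labels
of the new poset still give the actual types and the values of $\lambda$. By
point 1, the two formulas still disagree somewhere. So we have a
counterexample $G$ with at most $B=B(|T|^2)$ classes. Below, $\lambda$ and
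largeness always refer to this poset $G$.

Let $\rho(t)\in\{1,\dots,|T|\}$ be the position of $t$ in the order on $T$,
and let $\Omega$ be a large integer. Treat the classes $U$ by increasing
height. Let $t\in T$ be large at the vertices of $U$. These have at least $kB$
successors with $\lambda=t$. So some class $C$ below $U$ has $\lambda=t$ and
at least $k$ members. For each such $t$, insert $\Omega^{\rho(t)}$ copies of a
member of $C$, one at a time, below the vertices of $U$ and all vertices above
$U$. Set $\lambda=t$ on the new vertices. Call the final poset $G^*$.

As in Lemma~\ref{lem:pump}, a vertex receives no further successors once its
class has been treated, and inserted vertices never receive any. So each
inserted vertex is still a copy of its original in $G^*$. Every class of $G$
remains a set of twins throughout. Hence all insertions are strongly $k$-safe,
and $\phi$ has the same truth value in $G$ and $G^*$ at every vertex of $G$.

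Let $u\in G$ and $t\in T$. If $t$ is not large at $u$, then by (L1) the vertex
$u$ has received no new successor with $\lambda=t$. If $t$ is large at $u$, it
has received between $\Omega^{\rho(t)}$ and $B\,\Omega^{\rho(t)}$ of them.

We now show by induction on subformulas that $\lambda$ gives the actual truth
values in $G^*$, provided $\Omega$ is large enough. It suffices to consider
the vertices $u$ of $G$, since the others are copies of them. Propositions,
Boolean connectives and inequalities of depth $0$ are immediate.

Consider an inequality of depth $i+1$. By the induction hypothesis, its
left-hand side at $u$ in $G^*$ is $a+\sum_{s\in T_i}a_sx^*_s$, where $x^*_s$
counts the successors of $u$ in $G^*$ with $\lambda_i=s$. By (L2), we have
$x^*_s=x_s(u)$ whenever $s$ is not large at $u$. This settles the case where
no large $s$ has $a_s\neq0$.

Otherwise, let $s$ be the greatest large assignment with $a_s\neq0$. By (L2),
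it has a large extension $t\in T$, so $x^*_s\geq\Omega^{\rho(t)}$. Every other
$s'$ with $a_{s'}\neq0$ is either not large or smaller than $s$. In both cases
$x^*_{s'}\leq|G|+|T|B\,\Omega^{\rho(t)-1}$. For large $\Omega$, the left-hand
side therefore has the sign of $a_s$, as $\lambda$ prescribes.

So at each vertex of $G$, the truth value of $\phi$ in $G^*$ is that of
$\phi^K$ in $G$. We saw that it is also that of $\phi$ in $G$, which is a
contradiction. \qed
\end{proof}

The three conditions of Theorem~\ref{th:synthesis} are now equivalent.
Condition 2 implies 1 by the standard translation, and implies 3 by
Lemma~\ref{lem:gmlstable}. Condition 1 implies weak stability by
Lemma~\ref{lem:fostable}, and so does condition 3. Weak stability implies
condition 2 by Lemma~\ref{lem:candidate}.

\subsection{Complexity}

It remains to test stability. A formula cannot say that two vertices are
copies, so we let one marked vertex stand for all copies of $c$.

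\begin{lemma}\label{lem:encoding}
Given $\phi$, we can compute in polynomial time a $\K$-formula $\psi$, with
subformulas $\Diamond\nu$ and $\gamma$, such that for every $k\geq1$:
\[\phi\text{ is not $k$-stable}\iff
\psi\land\boxdot(\Diamond\nu\to\#\gamma\geq k)\text{ is satisfiable}.\]
\end{lemma}

\begin{proof}
We use fresh propositions $\gamma$ for the copies of $c$, $\nu$ for the
inserted vertex, and $o$ for the marked vertex. For each subformula $\chi$ of
$\phi$, fresh propositions $p_\chi$ and $p'_\chi$ stand for its truth value
before and after the insertion. The formula $\psi$ states the following about
the current vertex, called the root, and its successors.
\begin{enumerate}
\item The letters $o,\gamma,\nu$ are mutually exclusive and false at the root.
At the root, $\#o=\#\nu=1$ and $p_\phi\leftrightarrow\neg p'_\phi$.
\item The $o$-vertex has no successor labeled $\gamma$ or $\nu$. Every vertex
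that has such a successor has an $o$-successor.
\item Every vertex labeled $\gamma$ or $\nu$ agrees with the $o$-vertex on the
propositions of $\phi$ and on all $p_\chi$ and $p'_\chi$.
\item At all vertices not labeled $\gamma$ or $\nu$, the letters $p_\chi$ obey
the truth conditions, with $\#\chi$ read as
$\#(p_\chi\land\neg o\land\neg\nu)$. So do the letters $p'_\chi$, with
$\#\chi$ read as $\#(p'_\chi\land\neg o)$.
\end{enumerate}
Point 3 is expressed one literal $l$ at a time, by
$\Diamond(o\land l)\to\Box(\gamma\lor\nu\to l)$. So $\psi$ has polynomial
size.

\fbox{$\Rightarrow$} Suppose that a $k$-safe insertion changes $\phi$ at $u$.
Then $u>c'$. In $G'$, label $c'$ by $\nu$, and label the copies of $c$ in $G$
by $\gamma$. Add one more copy of $c$, labeled $o$, below every vertex that is
above a $\gamma$-vertex. Interpret $p_\chi$ and $p'_\chi$ by truth in $G$ and
$G'$, where the two added vertices take the values of $c$. Then the formula
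holds at $u$.

\fbox{$\Leftarrow$} Restrict a model to the root and its successors. Replace
the set of successors of each vertex labeled $\gamma$ or $\nu$ by that of the
$o$-vertex, and then delete the $o$-vertex. By point 2, the result $G'$ is a
poset. Let $G$ be $G'$ without the $\nu$-vertex. By point 3, the
$\gamma$-vertices are copies of each other, and $G'$ arises from $G$ by a
$k$-safe insertion. By points 3 and 4 and induction on $\chi$, the letters
$p_\chi$ and $p'_\chi$ give the truth values in $G$ and $G'$. So $\phi$
changes at the root. \qed
\end{proof}

Let $M$ be the number given by Lemma~\ref{lem:sketch} for $\psi$. By
Lemma~\ref{lem:encoding} and Corollary~\ref{cor:gap}, $\phi$ is $k$-stable for
some $k$ iff it is $(M+1)$-stable. Since $M$ has polynomially many bits, this
is one satisfiability test on a formula of polynomial size. By
Theorem~\ref{th:local}, it is done in exponential space.

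If $\phi$ is stable, Lemma~\ref{lem:candidate} shows that it is equivalent to
$\phi^K$ for $K=(M+1)B(|T|^2)$. This number is doubly exponential, so $\phi^K$
is computed in doubly exponential time.

For hardness, take a formula $\chi$ and fresh propositions $p,q$. Let
$\theta=\Diamond\chi\land(\#p\geq\#q)$. If $\chi$ is unsatisfiable, then
$\theta$ is equivalent to $\bot$. Otherwise, take a model of $\chi$ where $p$
and $q$ are false everywhere. Add $k$ leaves labeled $p$, $k$ leaves labeled
$q$, and a new root above everything. Inserting one more $q$-leaf below the
root is $k$-safe and falsifies $\theta$. So $\theta$ is stable iff $\chi$ is
unsatisfiable.

The statement about GNNs follows by Proposition~\ref{prop:translation}. This
completes the proof of Theorem~\ref{th:synthesis}.

\section{Related work}

On arbitrary graphs, the satisfiability problem of $\K$ is
$\mathsf{PSPACE}$-complete~\cite{nsst,blt}; the upper bound goes back to the
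Presburger modal logic of Demri and Lugiez~\cite{demri}. Description logics
that mix local and global counts reach $\mathsf{NEXPTIME}$~\cite{bbr}, and
Benedikt et al.~\cite{blpt} study such combinations in two-variable logic.
None of these results imposes transitivity.

The closest work on transitive graphs is by Kazakov and
Pratt-Hartmann~\cite{kph}, who show that GML is $\mathsf{NEXPTIME}$-complete
there. Like us, they first bound the depth of models. They then bound the
branching by the grades of the formula, which is not possible for a constraint
such as $\#p\geq\#q$. Pratt-Hartmann and Tendera~\cite{pht} combine a
transitive relation with counting in the fluted fragment, again with constant
thresholds. With several transitive roles, a description logic with set and
cardinality constraints becomes undecidable~\cite{bbdk}. The use of sparse
integer solutions in Lemma~\ref{lem:skeleton} follows Kuncak and
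Rinard~\cite{kr}.

The characterization of first-order GNNs by GML on arbitrary graphs is due to
Barcel\'o et al.~\cite{barcelo}, and rests on a theorem of Otto~\cite{otto}.
It gives no test for first-order definability. Dawar and Otto~\cite{dawar}
showed that the classical modal characterization theorem fails on finite
transitive frames, and Example~\ref{ex:barcelo} is a failure of the same kind
with counting. Definability problems between other modal and counting logics
are studied in~\cite{kuijer,jung}.

\section{Perspectives}

Theorem~\ref{th:synthesis} does not cover readout. With global counts, a
formula can count the vertices that are \emph{not} below the current one, so
the target logic has to be larger than GML. It would be interesting to
identify this logic.

Our proofs also use acyclicity, and do not cover transitive graphs with
cycles. Nor do they cover unbounded activations such as ReLU, for which there
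are infinitely many possible states.

Finally, the explanation $\phi^K$ has small modal depth, but our bound on its
grades is doubly exponential. We do not know whether this is necessary. A
practical tool could try small values of $K$ first, and check each candidate
with problem P1.

\appendix
\section{Appendix}

\subsection{Procedure calls}

Both lower bounds use vertices that call each other like procedures. A
\emph{procedure vertex} carries one of four colors $col_1,\dots,col_4$, a
state given by $m$ propositions $b_1,\dots,b_m$, and a list of at most four
states that it \emph{calls}. The list is stored in further propositions. A
Boolean circuit specifies which lists are permitted in each state.

The formula $call$ states that the list is permitted and that, for every
position $i$ of the list and every $j\leq m$,
\[m\cdot\#(col_i\land\neg l_{i,j})<\#col_i.\]
Here $l_{i,j}$ is $b_j$ if bit $j$ of the $i$-th called state is $1$, and is
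$\neg b_j$ otherwise. With a case distinction on each such bit, $call$ is a
$\K$-formula of polynomial size.

\begin{lemma}\label{lem:calls}
\begin{enumerate}
\item If $call$ holds at $u$, then for each state in its list, $u$ has a
colored successor in that state.
\item Take a finite tree of permitted calls, and a set of uncolored data
vertices. Give each node $u$ of the tree a set $D(u)$ of data vertices, with
$D(v)\subseteq D(u)$ whenever $u$ calls $v$. Then there is a poset, made of
the data vertices and of twins of the nodes, in which $call$ holds at each
colored vertex and the data vertices below each twin of $u$ are exactly those
of $D(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For point 1, each bit is wrong in less than a fraction $1/m$ of the successors
of color $i$. So some successor of color $i$ has all its bits right.

For point 2, give color $i$ to the $i$-th callee of each node, and any color
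to the root. Put $D(u)$ below $u$, and take the transitive closure. Then
process the nodes $u$ from the leaves upwards. Let $J$ be the number of
vertices strictly below the callees of $u$, and replace each callee by $mJ+1$
twins. At most $J$ successors of $u$ of color $i$ are in a wrong state, and
$\#col_i>mJ$. So $call$ holds at $u$, and later steps do not change the
successors of $u$. \qed
\end{proof}

In both reductions, the formula asserts a condition at the root. Under
$\boxdot$, it also asserts that every colored vertex satisfies $call$ and the
conditions attached to its state.

\subsection{Proof that $\K$ is \EXPSPACE-hard (Theorem~\ref{th:local})}
\label{app:local}

We reduce from the succinct version of QBF. An instance has variables
$y_1,\dots,y_N$, quantified in this order, and $N$ clauses of three literals,
where $N$ is written in binary. A circuit computes from $j$ the $j$-th
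quantifier and the $j$-th clause. This problem is \EXPSPACE-hard: \EXPSPACE{}
is alternating exponential time~\cite{cks}, and the Cook--Levin encoding of
such a computation has this form.

Data vertices satisfy a proposition $mem$ and carry an address, which is the
binary code of a literal. There are three kinds of states.
\begin{itemize}
\item $\mathrm{Has}(l)$. The vertex has exactly one $mem$-successor, whose
address is $l$. The address is checked one bit at a time.
\item $\mathrm{Scan}(i,j)$, for $0\leq i,j\leq N$. If $j=0$, there is no call.
Otherwise the vertex calls $\mathrm{Scan}(i,j-1)$. It calls $\mathrm{Has}$ on
both literals of $y_j$ if $j>i$, and on one literal of $y_j$ of its choice if
$j\leq i$. If $i=N$, it also calls $\mathrm{Has}$ on one literal of the $j$-th
clause, of its choice.
\item $\mathrm{Play}(i,l)$, for $0\leq i\leq N$. The vertex satisfies
$\#mem=2N-i$, which is linear in the bits of $i$. It calls
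$\mathrm{Scan}(i,N)$, and also $\mathrm{Has}(l)$ if $i\geq1$. If $i<N$, it
calls $\mathrm{Play}(i+1,l')$ for both literals $l'$ of $y_{i+1}$ when this
variable is universal, and for one of its choice otherwise.
\end{itemize}
The root is a procedure vertex in state $\mathrm{Play}(0,l)$, for an arbitrary
$l$.

Suppose that the formula has a model. Follow the calls from the root to a
vertex $u$ in state $\mathrm{Play}(i,l)$. By transitivity, the addresses of
the $mem$-vertices below $u$ include both literals of $y_j$ for $j>i$, and at
least one literal of $y_j$ for $j\leq i$. There are only $2N-i$ such vertices,
so no other address occurs. Thus $u$ defines an assignment of $y_1,\dots,y_i$,
which makes $l$ true if $i\geq1$.

The $mem$-vertices below a callee are among those below its caller. So each
call to $\mathrm{Play}(i+1,l')$ extends this assignment by $l'$. When $i=N$,
the assignment satisfies every clause. Hence the QBF is true.

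Conversely, a winning strategy gives a finite tree of calls. Take one data
vertex for each literal. For a node $\mathrm{Play}(i,l)$, let $D$ consist of
the literals of the current assignment and both literals of each remaining
variable. A node $\mathrm{Scan}$ gets the set of its caller, and a node
$\mathrm{Has}(l)$ gets $\{l\}$. Lemma~\ref{lem:calls} provides a model. \qed

\subsection{Proof that $\Kg$ is \NNEXP-hard (Theorem~\ref{th:readout})}
\label{app:readout}

Fix a nondeterministic one-tape machine that accepts each word $w$ of its
language within $2^N$ steps, where $N=2^{\mathrm{poly}(|w|)}$. We write a
configuration as four natural numbers: the state, the scanned symbol, and the
two remaining halves of the tape. The halves are written in base $b$, with the
blank as digit $0$ and the least significant digit next to the head. A move
pushes a digit on one half and pops a digit from the other, and both
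operations are linear.

So there is a fixed Boolean combination $\mathrm{Step}(C,C')$ of linear
inequalities saying that $C$ and $C'$ are configurations, and that $C'$ equals
$C$ or follows from it in one move. We check a run by repeated halving, as
in~\cite{savitch}. The difficulty is to pass unbounded integers to a callee
exactly. One global count $H=\#_g\,h$, for a proposition $h$, makes this
possible.

There are two \emph{banks} of propositions. Bank $\pi\in\{0,1\}$ consists of
$f_\pi$ and of $e^+_{\pi,j},e^-_{\pi,j}$ for $1\leq j\leq12$. At a vertex, the
\emph{size} of a bank is the number of successors that satisfy one of its
propositions. Its \emph{content} is the list of the twelve integers
$\#e^+_{\pi,j}-\#e^-_{\pi,j}$, read as three configurations.

The states are the pairs $(k,i)$ with $0\leq k\leq N$ and $i\in\{1,2\}$. In
state $(k,i)$, the input bank is bank $k\bmod2$, with size $S_{in}$ and
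content $(C_1,C_2,C_3)$. The output bank is the other one, with size $S_{out}$
and content $(C'_1,C'_2,C'_3)$. We require:
\begin{itemize}
\item $S_{in}=S_{out}+H$;
\item if $k=0$, then $S_{out}=0$ and $\mathrm{Step}(C_i,C_{i+1})$;
\item if $k>0$, then $C'_1=C_i$ and $C'_3=C_{i+1}$, and the vertex calls
$(k-1,1)$ and $(k-1,2)$.
\end{itemize}
The root is a procedure vertex in state $(N,1)$ with $S_{in}=(N+1)H$. Its
configuration $C_1$ is the initial one for $w$, and $C_2$ is accepting. The
whole formula has polynomial size.

Suppose that the formula has a model. The input bank of a callee is the output
bank of its caller. By transitivity, $S_{in}$ at the callee is at most
$S_{out}$ at the caller. By induction on $k$, every vertex in state $(k,i)$
therefore has $S_{in}\geq(k+1)H$. Call the vertex \emph{tight} if equality
holds. The root is tight.

If a tight vertex has $k>0$, then it has $S_{out}=kH$, so its callees are
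tight as well. They then have exactly the same successors in that bank as
their caller, and so they read the same content. By induction on $k$, at every
tight vertex in state $(k,i)$, the configuration $C_{i+1}$ is reachable from
$C_i$. Hence $w$ is accepted.

Conversely, pad an accepting run to exactly $2^N$ steps. Repeated halving
gives a binary tree of calls, together with the contents of all banks. At the
root we set $C_3=C_2$. Let $Y$ bound all numbers in the run.

For each proposition of each bank, take a long enough sequence of data
vertices that satisfy only this proposition. Add $36Y$ isolated vertices
satisfying $h$, so that $H=36Y$. Consider a node in state $(k,i)$ with input
bank $\pi$ and input content $(z_1,\dots,z_{12})$. We put in its set $D$ the
first
\[(k+1)Y+z_j,\qquad (k+1)Y,\qquad 12(k+1)Y-\textstyle\sum_jz_j\]
vertices of the sequences for $e^+_{\pi,j}$, $e^-_{\pi,j}$ and $f_\pi$
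respectively. The bank then has the required content, and its size is
$(k+1)H$. In the output bank, the node gets the vertices that its callees get
in their input bank, or none if $k=0$.

As $0\leq z_j\leq Y$, the three numbers above for $k-2$ never exceed those for
$k$, whatever the contents. So $D(v)\subseteq D(u)$ whenever $u$ calls $v$,
and Lemma~\ref{lem:calls} provides a model. \qed

\end{document}
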